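\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\LL}{\operatorname{LL}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\law}{\xrightarrow[n\to\infty]{\mathcal L}}

\begin{document}

\title{Regenerative block empirical likelihood\\ for all Harris recurrent chains, under sharp conditions}
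\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regenerative block empirical likelihood cuts a Markov trajectory at estimated regeneration times and treats the pieces as independent data. Its chi-square limits are known for positive recurrent chains with a one-step minorization, under several moment conditions and with a uniformly consistent estimator of the transition density. We establish these limits for Harris recurrent chains, positive or null, with no condition on the return times or on the initial distribution. A single second moment is assumed, and it is necessary for the estimator to have the usual rate. The cutting times may depend on the whole sample in any way. Out of $l$ regeneration times, $o(l/\log\log l)$ may be misidentified, whereas with $c\,l/\log\log l$ errors the worst-case limit is exactly $\chi^2/(1+2c)$. A second algorithm, which uses no density, covers minorizations of any order.
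\end{abstract}

\noindent\textbf{Keywords: empirical likelihood, Nummelin splitting, null recurrence, law of the iterated logarithm\\
MSC codes: 62G20, 62M05, 60F05}

\section{Introduction}

Empirical likelihood (EL), due to \citet{ow88,ow90}, yields confidence regions calibrated by a $\chi^2$ distribution without a parametric model or an explicit variance estimate. \citet{ql94} developed it for general estimating equations. With dependent observations the method is applied to blocks of data. \citet{ki97} uses blocks of a common length, while \citet{kln13} and \citet{nbl13} use blocks of increasing lengths. All three work with stationary, weakly dependent series.

For a Markov chain, the blocks can be dictated by the chain itself. The splitting technique of \citet{nu78} provides regeneration times, and \citet{bc06} approximate them by means of an estimated transition density. \citet{hk11} built the \textit{Regenerative Block Empirical Likelihood} (ReBEL) on these approximate blocks. The main theorem of that paper (its Section~4.2) gives the $\chi^2$ limits of the ReBEL statistics and the asymptotic normality of the estimator. It requires a positive recurrent chain and a one-step minorization. It also requires uniform second moments for the return times and for the absolute block sums, and fourth moments of both under the initial distribution. Finally, the density estimator must converge uniformly, in mean square. Null recurrence and minorizations of higher order are explicitly left aside.

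Later work on regenerative resampling keeps restrictions of the same kind. The bootstrap bounds of \citet{cc25} concern positive recurrent chains with a one-step minorization and rest on the same uniform estimation of the density. In the null recurrent case, the limit theorems of \citet{ch00} and \citet{kt01} assume regular variation, and the bootstrap of \citet{fe24} assumes in addition a known atom.

In this paper we remove these restrictions for ReBEL, and we determine how far its hypotheses can be weakened. First, the chain may be null recurrent, with arbitrary return times and an arbitrary initial distribution. The only second moment assumed is that of the signed sum of the estimating function over an excursion, and we show that it cannot be dispensed with. Second, we replace the uniform consistency of the density estimator by a condition on the cutting errors alone. These errors may be chosen by an adversary who sees the data, so there is no difficulty in estimating the density from the same sample. The condition involves an iterated logarithm, and we compute the exact worst-case limit at its boundary. To our knowledge no such threshold was known for a regenerative method. Third, a variant of the algorithm handles minorizations of any order, without a transition density.

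The iterated logarithm comes from the square variation of random walks, studied by \citet{qi98} and \citet{ll15} after the work of \citet{ta72} on Brownian motion. \citet{ll15} show that the largest sum of squared block sums, over all partitions of $l$ standardized i.i.d.\ variables into intervals, is equivalent to $2l\log\log l$. We need a local form of this result, for intervals that cover a vanishing fraction of the sample. We obtain it from a pathwise inequality which holds for all intervals at once under two moments (Lemma~\ref{lil}).

The paper is organized as follows. Section~\ref{prelim} describes the chain, its regeneration blocks and the hypotheses on the estimating function. Section~\ref{approx} introduces the condition on the cutting errors and checks it for the ReBEL algorithm. Section~\ref{harris} gives the second algorithm, the main theorem and the sharpness results. Section~\ref{examples} contains examples. All proofs are in the appendix.

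\section{Preliminary statement}\label{prelim}

\subsection{Framework}

Let $X=(X_i)_{i\ge0}$ be a Markov chain on a countably generated space $(E,\mathcal E)$, with transition kernel $\Pi$ and any initial distribution. Throughout, $X$ is \textit{Harris recurrent}: it has a nonzero $\sigma$-finite invariant measure $\mu$, and from every starting point each set of positive measure is almost surely visited infinitely often. We require neither aperiodicity nor $\mu(E)<\infty$.

We fix a \textit{small set} $S$ with $\mu(S)>0$. This means that for some integer $q\ge1$, some $\delta>0$ and some probability $\Phi$ carried by $S$,
\begin{equation}\label{minor}
\Pi^q(x,\cdot)\ge\delta\,\Phi(\cdot)\qquad\text{for all }x\in S.
\end{equation}
Such a set always exists and has finite measure \citep[Chapters 5 and 10]{mt09}. We normalize $\mu$ by $\mu(S)=1$.

A \textit{visit} is a time $i\ge1$ with $X_i\in S$. An \textit{excursion} is the stretch of time $(i,i']$ between two consecutive visits. The number $N_n$ of visits up to time $n$ plays the role of the sample size. By the ratio ergodic theorem \citep[Theorem 17.3.2]{mt09},
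\begin{equation}\label{ratio}
N_n^{-1}\sum_{i=1}^nh(X_i)\to\mu(h)\quad\text{a.s., for every }h\in L^1(\mu).
\end{equation}
In the positive recurrent case, $N_n/n\to1/\mu(E)$.

Let $\Theta\subset\R^p$ and let $m:E\times\Theta\to\R^r$ be measurable, with $r\ge p$. The parameter of interest $\theta_0$ is such that $f=m(\cdot,\theta_0)$ is $\mu$-integrable and
\begin{equation}\label{moment}
\int m(x,\theta_0)\,\mu(dx)=0.
\end{equation}
For a piece $B$ of the trajectory, $h(B)$ denotes the sum of $h(X_i)$ over $B$, and $M(B,\theta)$ the sum of $m(X_i,\theta)$.

\subsection{Regeneration blocks}

Let $\rho(x,y)\in[0,1]$ be a jointly measurable version of the density of $\delta\Phi$ with respect to $\Pi^q(x,\cdot)$ for $x\in S$, and let $\rho=0$ outside $S^2$. Let $U_1,U_2,\dots$ be independent uniform variables on $(0,1)$, independent of $X$. The first visit is called an \textit{attempt}. After an attempt at time $i$, the next attempt is the first visit at or after $i+q$. The attempt at $i$ \textit{succeeds} if $U_i\le\rho(X_i,X_{i+q})$. The successful attempts $\tau_0<\tau_1<\cdots$ are the \textit{regeneration times}. They define the \textit{true blocks}
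$$
B_0=(X_1,\dots,X_{\tau_1}),\qquad B_j=(X_{\tau_j+1},\dots,X_{\tau_{j+1}}),\quad j\ge1.
$$
The sequence $(B_j)_{j\ge1}$ is stationary and 1-dependent, and it is i.i.d.\ when $q=1$ (Lemma~\ref{blocks}). We write $\cR_n$ for the set of regeneration times in $[1,n]$, $l_n$ for the number of $j\ge1$ with $\tau_{j+1}\le n$, and $\kappa$ for the mean number of visits in $B_1$. We also set $Y_j=f(B_j)$.

Let $\sigma=\inf\{i\ge1:X_i\in S\}$. Our hypotheses on $m$ are the following.
\begin{itemize}
\item[\textbf{A1}] \textit{Excursion moment condition:}
$\displaystyle\int_S\E_x\Big\|\sum_{i=1}^{\sigma}m(X_i,\theta_0)\Big\|^2\mu(dx)<\infty$.
\item[\textbf{A2}] \textit{Identification and smoothness:} $\Theta$ is compact, $\theta_0$ is interior to $\Theta$ and is the only zero of $\theta\mapsto\mu(m(\cdot,\theta))$. Each $m(x,\cdot)$ is continuous on $\Theta$ and differentiable at $\theta_0$. For some $\Psi\in L^1(\mu)$,
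$$\|m(x,\theta)-m(x,\theta_0)\|\le\Psi(x)\|\theta-\theta_0\|\quad\text{on }E\times\Theta,$$
and $D=\int\partial_\theta m(x,\theta_0)\,\mu(dx)$ has rank $p$.
\end{itemize}
Under \textbf{A1} the $Y_j$, $j\geq1$, are centered and square integrable (Lemma~\ref{blocks}), and we put
$$
\Gamma=\E[Y_1Y_1'+Y_1Y_2'+Y_2Y_1'],\qquad\Sigma=\Gamma/\kappa.
$$
When $q=1$, $\Gamma$ reduces to $\E[Y_1Y_1']$.

\section{The approximately regenerative case}\label{approx}

\subsection{Empirical likelihood on a cutting}

A \textit{cutting} is any random set $\cC_n=\{c_1<\dots<c_{\hat l+1}\}$ of visits in $[1,n]$. It may depend on the whole trajectory and on the $U_i$. Its blocks are $\widehat B_j=(X_{c_j+1},\dots,X_{c_{j+1}})$ for $1\le j\le\hat l$. Its empirical log-likelihood ratio is
\begin{align}
\hat r_n(\theta)&=-\sup\Big\{\sum_j\log(\hat l\omega_j)\ \Big|\ \omega_j>0,\ \sum_j\omega_j=1,\ \sum_j\omega_jM(\widehat B_j,\theta)=0\Big\}\notag\\
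&=\sup_{\lambda\in\R^r}\sum_{j}\log\big(1+\lambda'M(\widehat B_j,\theta)\big),\label{dual}
\end{align}
where $\log x=-\infty$ for $x\le0$. We set $\hat r_n=0$ if there is no block.

A cutting differs from $\cR_n$ through \textit{false cuts}, the elements of $\cC_n\setminus\cR_n$, and \textit{missed regenerations}, the elements of $\cR_n\setminus\cC_n$. Let $k_j$ be the number of elements of $\cR_n$ strictly between $c_j$ and $c_{j+1}$, for $0\le j\le\hat l+1$, with $c_0=0$ and $c_{\hat l+2}=n+1$. With $\LL(x)=\log\log(x+e^e)$, define
$$
\cost(\cC_n)=\#(\cC_n\setminus\cR_n)+\sum_{j=0}^{\hat l+1}k_j\LL(k_j).
$$
Our condition on the cutting is:
\begin{itemize}
\item[\textbf{A3}] $q=1$ and $\cost(\cC_n)=o_P(N_n)$.
\end{itemize}
When $q=1$, it holds as soon as the total number of errors $\#(\cC_n\triangle\cR_n)$ is $o_P(N_n/\LL(N_n))$.

\subsection{The ReBEL algorithm}

Suppose that $q=1$, and write $\rho_i=\rho(X_i,X_{i+1})$. If $\Pi$ and $\Phi$ have densities $\pi$ and $\phi$, then $\rho(x,y)=\delta\phi(y)/\pi(x,y)$ on $S^2$. The following is the algorithm of \citet{hk11}, with a free choice of estimator.

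\begin{algorithm}[ReBEL with estimated splitting]\label{algo1}\
\begin{enumerate}
\item From $X_1,\dots,X_n$, compute estimates $\hat\rho_i\in[0,1]$ of $\rho_i$ for $1\le i<n$, with $\hat\rho_i=0$ when $X_i\notin S$.
\item Draw the uniform variables $U_i$ and set $\cC_n=\{i<n:U_i\le\hat\rho_i\}$.
\item Compute $\hat r_n(\theta)$ from \eqref{dual}.
\end{enumerate}
\end{algorithm}

Using the same $U_i$ for $\cC_n$ and $\cR_n$ does not change the distribution of the output. Coupling the two splittings is an idea of \citet{bc06}. Define
$$
e_n=\frac1{N_n}\sum_{i<n}|\hat\rho_i-\rho_i|,\qquad
\Lambda_n=1\vee\max_{i<n:\ \rho_i>0}\frac{\rho_i}{\hat\rho_i}\in[1,\infty].
$$

\begin{proposition}\label{plugin}
If $q=1$ and $e_n\LL(\Lambda_n\wedge N_n)\to0$ in probability, then the cutting of Algorithm~\ref{algo1} satisfies \textbf{A3}.
\end{proposition}

\begin{remark}[\underline{Density estimators}]\label{density}
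\citet{hk11} takes $\hat\rho_i=\delta_n\phi(X_{i+1})/\pi_n(X_i,X_{i+1})$, where $\pi_n$ estimates $\pi$ and $\delta_n=\inf_{S^2}\pi_n/\phi$ estimates $\delta=\inf_{S^2}\pi/\phi>0$. Hypotheses H3 and H4 of that paper give $\sup_{S^2}|\pi_n-\pi|/\phi\to0$ in probability. Hence $e_n\to0$ and $\Lambda_n\to1$, and Proposition~\ref{plugin} applies. Much less is needed: $e_n\to0$ at any rate suffices when $\Lambda_n=O_P(1)$, and $e_n=o_P(1/\LL(N_n))$ suffices on its own. Thus only an average error along the trajectory matters.
\end{remark}

\section{The case of general Harris chains}\label{harris}

\subsection{Algorithm}

When $q>1$, neighboring true blocks may be correlated, so that even exact splitting would not estimate $\Gamma$. We then use the progressive blocks of \citet{kln13}, with one change: length is counted in visits to $S$ rather than in units of time. This adapts the blocks to the unknown rate of recurrence.

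\begin{algorithm}[ReBEL with progressive cutting]\label{algo2}\
\begin{enumerate}
\item Fix integers $1\le s_1<s_2<\cdots$ with $s_i/i\to\infty$ and $s_{i+1}/s_i\to1$, for instance $s_i=i^2$.
\item Let $\cC_n$ consist of the $s_i$-th visits to $S$, for all $i$ such that $s_i\le N_n$.
\item Compute $\hat r_n(\theta)$ from \eqref{dual}.
\end{enumerate}
\end{algorithm}

This algorithm uses the set $S$, but not $q$, $\delta$, $\Phi$ or any density.

\subsection{Main theorem}

Under \textbf{A2} the function $\hat r_n$ is lower semicontinuous on $\Theta$, and we let $\hat\theta_n$ be a measurable minimizer.

\begin{theorem}\label{main}
Let $X$ be Harris recurrent, positive or null, with any initial distribution. Assume \eqref{moment} and \textbf{A1}, and suppose that $\Sigma$ is nonsingular. Let $\cC_n$ be either a cutting that satisfies \textbf{A3}, or the cutting of Algorithm~\ref{algo2}, in which case $q$ is arbitrary.
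\begin{enumerate}
\item[(a)] We have $2\hat r_n(\theta_0)\law\chi^2_r$. The region
$$\widehat C_{n,\alpha}=\big\{\theta:2\hat r_n(\theta)\le F^{-1}_{\chi^2_r}(1-\alpha)\big\}$$
therefore has asymptotic level $1-\alpha$.
\end{enumerate}
If \textbf{A2} also holds, then:
\begin{enumerate}
\item[(b)] $\sqrt{N_n}\,(\hat\theta_n-\theta_0)\law\mathcal N\big(0,(D'\Sigma^{-1}D)^{-1}\big)$.
\item[(c)] $2\hat r_n(\theta_0)-2\hat r_n(\hat\theta_n)\law\chi^2_p$ and $2\hat r_n(\hat\theta_n)\law\chi^2_{r-p}$.
\item[(d)] If $\theta=(\gamma,\beta)$ with $\gamma\in\R^{p_1}$ and $\theta_0=(\gamma_0,\beta_0)$, then
$$2\inf_\beta\hat r_n(\gamma_0,\beta)-2\hat r_n(\hat\theta_n)\law\chi^2_{p_1}.$$
\end{enumerate}
\end{theorem}

\begin{remark}[\underline{Comparison of hypotheses}]
In the notation of \citet{hk11}, condition H1$(S,2,m)$ implies \textbf{A1}. It takes a supremum over $S$ instead of an average, and it places the norm inside the sum. By Remark~\ref{density}, H3 and H4 imply \textbf{A3}. Conditions H2(a) and H2(b) imply \textbf{A2} when $\Theta$ is a small closed ball around $\theta_0$; on a larger set, some identification condition is unavoidable. Conditions H0$(S,2)$, H0$(S,4,\nu)$, H1$(S,4,\nu,m)$, H2(c), H2(d) and H5 are not needed, nor is positive recurrence. In particular, $M(B_1,\theta)$ may have infinite variance at every $\theta\ne\theta_0$.
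\end{remark}

\subsection{Sharpness of the hypotheses}

We first describe what happens beyond \textbf{A3}. For $c>0$, let $\mathfrak C_n(c)$ be the family of all sets $\cC$ of visits in $[1,n]$ such that $\#(\cC\triangle\cR_n)\le c\,l_n/\LL(l_n)$. Write $\hat r_n^{\,\cC}$ for the ratio computed from $\cC$.

\begin{theorem}\label{breakdown}
Assume \eqref{moment} and \textbf{A1}, with $q=1$ and $\Sigma$ nonsingular.
\begin{enumerate}
\item[(a)] If $\#(\cC_n\triangle\cR_n)=o_P(N_n)$, then $\liminf_n\P(\theta_0\in\widehat C_{n,\alpha})\ge1-\alpha$.
\item[(b)] For every $c>0$,
$$
\max_{\cC\in\mathfrak C_n(c)}2\hat r_n^{\,\cC}(\theta_0)\law\chi^2_r,
\qquad
\min_{\cC\in\mathfrak C_n(c)}2\hat r_n^{\,\cC}(\theta_0)\law\frac{\chi^2_r}{1+2c}.
$$
\end{enumerate}
\end{theorem}

A vanishing proportion of errors can thus only make the region conservative. The minimizing cutting in (b) shows that \textbf{A3} is sharp for every chain covered by the theorem. Indeed, Theorem~\ref{main}(a) becomes false if $o_P(N_n)$ is replaced by a bound $\varepsilon N_n$, however small $\varepsilon>0$ is. It also becomes false if $\LL$ is replaced in the cost by a nondecreasing function of smaller order.

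We next turn to the moment condition.

\begin{theorem}\label{necessity}
Assume \eqref{moment} and \textbf{A2}, with $q=1$ and $r=p$, and take the exact cutting $\cC_n=\cR_n$. If $\sqrt{N_n}(\hat\theta_n-\theta_0)=O_P(1)$, then \textbf{A1} holds.
\end{theorem}

For positive recurrent processes, the necessity of a second moment in the central limit theorem is known \citep{ch99b,gw02}. Theorem~\ref{necessity} covers null recurrent chains as well.

\section{Some examples}\label{examples}

\subsection{A perturbed random walk}

Let $m(x,\theta)=\1_S(x)(h(x)-\theta)$ with $\int_Sh^2d\mu<\infty$, so that $\theta_0$ is the long-run mean of $h$ on $S$. Only the last point of an excursion contributes to its sum. The restriction of $\mu$ to $S$ is invariant for the chain observed on $S$, so \textbf{A1} holds for every Harris chain. So does \textbf{A2}, with $D=-1$, on any compact interval around $\theta_0$.

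Take for instance $X_{i+1}=X_i+b(X_i)\1_S(X_i)+\varepsilon_{i+1}$ in $\R^2$, where $S$ is a disc, $b$ is bounded and measurable, and the $\varepsilon_i$ are i.i.d.\ standard Gaussian vectors. Then \eqref{minor} holds with $q=1$ and $\Phi$ uniform. With probability $\delta$ a block is a single point drawn from $\Phi$, so $\Sigma>0$ unless $h$ is almost everywhere constant on $S$. The chain is null recurrent, and its return times have no moment of any positive order. If $b$ has a jump across a curve, no continuous estimator converges uniformly to the transition density. Theorem~\ref{main} nevertheless applies.

\subsection{Autoregressions of order two}

Consider a real series whose conditional density given the past is a positive continuous function of the current value and the two previous ones. The TGARCH model simulated by \citet{hk11} is of this type. Suppose that the chain of pairs $(X_i,X_{i-1})$ is Harris recurrent. Its transition from $(x,y)$ is carried by $\R\times\{x\}$, so no set of positive invariant measure satisfies \eqref{minor} with $q=1$. Every compact square satisfies it with $q=2$. Under \textbf{A1}, \textbf{A2} and the rank condition, Algorithm~\ref{algo2} is therefore valid.

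\subsection{An overfitted estimator}

Let the $X_i$ be i.i.d., with $S=E$, $\delta=1$ and $\rho\equiv1$. Every time is a regeneration time, so the minimizing cutting of Theorem~\ref{breakdown}(b) is a function of the data. Set $\hat\rho_i=1$ on this cutting and $\hat\rho_i=n^{-2}$ elsewhere. With probability tending to one, Algorithm~\ref{algo1} returns this cutting, up to a last block that is negligible by Lemma~\ref{fine}. The limit is $\chi^2_r/(1+2c)$, although $e_n\to0$ and $e_n\LL(\Lambda_n\wedge N_n)\le c+o(1)$. The condition of Proposition~\ref{plugin} is therefore sharp too.

\section{Conclusion}

The first-order theory of ReBEL rests on Harris recurrence and on one second moment. The transition density needs to be estimated only in an average sense, and not at all if the blocks are allowed to grow. The method tolerates $o(l/\log\log l)$ arbitrary errors among $l$ regeneration times, and this order cannot be improved.

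We have not studied the rate of the coverage error or the Bartlett correction. Also, Theorem~\ref{necessity} concerns the estimator: we do not claim that \textbf{A1} is necessary for part (a) of Theorem~\ref{main} taken alone.

\appendix
\section{Proofs}

Intervals are intervals of integers. For a sequence $(y_j)$ we write $y(I)=\sum_{j\in I}y_j$. We set $T_k=Y_1+\dots+Y_k$ and $L_j=\tau_{j+1}-\tau_j$.

\subsection{Lemmas for the true blocks}

Let $\cG_i$ be the $\sigma$-field generated by $X_0,\dots,X_i$ and $U_1,\dots,U_{i-1}$. For $j\ge0$, let $\cF_j$ be generated by $\tau_0,\dots,\tau_{j+1}$ and $X_0,\dots,X_{\tau_{j+1}}$. For $j\ge1$ the block $B_j$ is a union of excursions, and we let $H_j$ be the sum of $\|f(e)\|$ over these excursions $e$. We put $H_0=\sum_{1\le i\le\tau_1}\|f(X_i)\|$, which is finite and does not depend on $n$.

\begin{lemma}\label{blocks}
(i) The sequence $(X_{\tau_j},B_j)_{j\ge1}$ is stationary. For $j\ge1$, the law of $B_j$ given $\cF_{j-1}$ is a fixed function of $X_{\tau_j}$, and $(L_j,X_{\tau_{j+1}},B_{j+1},B_{j+2},\dots)$ is independent of $\cF_{j-1}$. If $q=1$, the $B_j$, $j\geq1$, are i.i.d.\ and independent of $\cF_0$.

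(ii) We have $\kappa<\infty$, $N_n/l_n\to\kappa$ a.s., and $\E[h(B_1)]=\kappa\mu(h)$ for $h\in L^1(\mu)$. In particular $\E Y_1=0$.

(iii) Under \textbf{A1}, $\E H_1^2<\infty$.
\end{lemma}

\begin{proof}
(i) Given $\cG_i$, an attempt at $i$ succeeds with probability $\delta$, and its outcome is $\cG_{i+q}$-measurable. Given $\cG_i$ and success, $(X_{i+1},\dots,X_{i+q})$ has law
$$\delta^{-1}\rho(X_i,x_q)\Pi(X_i,dx_1)\cdots\Pi(x_{q-1},dx_q),$$
whose last marginal is $\Phi$. Hence $t_j=\tau_j+q$ is a stopping time and an attempt. The process $(X_{t_j+i},U_{t_j+i})_{i\ge0}$ has a fixed law and, for $j\geq1$, is independent of $\cF_{j-1}$. The sequence $(L_j,X_{\tau_{j+1}},B_{j+1},\dots)$ is a fixed function of this process, and so is $B_j$ when $q=1$ and $j\ge1$. All the assertions follow.

(ii) A block contains a geometric number of attempts, and any $q$ consecutive visits include an attempt. So $\kappa<\infty$. The rest follows by comparing \eqref{ratio} with the strong law for 1-dependent sequences, first for $h\ge0$.

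(iii) Let $v_0=t_1<v_1<\cdots$ be the visits from $t_1$ on. Let $\xi_k$ be the norm of the sum of $f$ over $(v_{k-1},v_k]$, and let $K=\#\{k\ge1:v_{k-1}<t_3\}$. Then $H_2\le\sum_{k\le K}\xi_k$. Put
\begin{equation}\label{defw}
w(x)=\1_S(x)\,\E_x\Big\|\sum_{i=1}^\sigma f(X_i)\Big\|^2 .
\end{equation}
The Markov property and (ii) give
$$
A:=\sum_k\E[\xi_k^2\1_{K\ge k}]=\E\sum_{t_1\le i<t_3}w(X_i)\le3\kappa\mu(w)<\infty.
$$
Let $j\geq 3q$. If two of the first $\lfloor j/q\rfloor-1$ attempts at or after $v_k$ succeed, then $\tau_3\le v_{k+j-q-1}$. In that case $t_3\le v_{k+j-1}$, that is, $K<k+j$. Therefore $\P(K\ge k+j\mid\cG_{v_k})\le\varpi_j\1_{K\ge k}$ for all $j\ge0$, where the constants $\varpi_j$ decrease geometrically. By the Cauchy--Schwarz inequality,
$$
\sum_k\E[\xi_k\xi_{k+j}\1_{K\ge k+j}]\le\Big(\sum_k\E[\xi_k^2\1_{K\ge k+j}]\Big)^{1/2}A^{1/2}\le\varpi_j^{1/2}A.
$$
Summing over $j$ gives $\E H_2^2\le2A\sum_{j\ge0}\varpi_j^{1/2}<\infty$.
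\end{proof}

Let $a_n=n/\E[L_1\wedge n]$. This sequence is nondecreasing and tends to infinity, and $a_n/n$ is nonincreasing. Part (i) of the next lemma is a classical renewal estimate; see \citet{ch99a} for Harris chains.

\begin{lemma}\label{scale}
(i) $l_n/a_n$ and $a_n/l_n$ are $O_P(1)$.

(ii) Let $(y_j)$ be stationary, 1-dependent, centered and square integrable. For any constant $C$ and any random $b_n=o_P(a_n)$,
$$\max\{\|y(I)\|:I\subset[1,Ca_n]\text{ an interval},\ |I|\le b_n\}=o_P(\sqrt{a_n}).$$

(iii) Let the $Z_j\ge0$ be identically distributed and integrable. For any random set $\cJ\subset[1,l_n+1]$ with $\#\cJ=o_P(a_n)$, we have $\sum_{j\in\cJ}Z_j=o_P(a_n)$.
\end{lemma}

\begin{proof}
(i) The $L_j$, $j\ge1$, are i.i.d. Let $\zeta$ be the first $k$ with $\sum_{j=1}^k(L_j\wedge n)\ge n$. Then $l_n\le\zeta$, and $\E\zeta\le2a_n$ by Wald's identity. In the other direction,
$$
\P(l_n<k)\le\P(\tau_1>n/2)+\P\Big(\sum_{j=1}^k(L_j\wedge n)>n/2\Big)\le o(1)+2k/a_n.
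$$

(ii) This is the tightness in Donsker's theorem, applied separately to the odd and the even terms.

(iii) On $\{l_n+1\le Ca_n\}$, the sum is at most $K\#\cJ+\sum_{j\le Ca_n}Z_j\1_{Z_j>K}$. Apply Markov's inequality to the second term and let $K\to\infty$.
\end{proof}

From now on $a_n$, $l_n$ and $N_n$ are interchangeable inside $o_P$ and $O_P$. In the null recurrent case $l_n/a_n$ need not converge, even in distribution, so Anscombe's theorem does not give the next result.

\begin{lemma}\label{clt}
Under \textbf{A1}, $T_{l_n}/\sqrt{l_n}\law\mathcal N(0,\Gamma)$.
\end{lemma}

\begin{proof}
Fix $b\ge2$ and arrange $B_1,B_2,\dots$ in consecutive groups of $b$ blocks. Let $\bar L_i$ be the total length of the $i$-th group. Let $A_i$ be the sum of the $Y_j$ over this group, its first block excepted. By Lemma~\ref{blocks}(i) the pairs $(\bar L_i,A_i)$ are i.i.d. Choose $K$ so large that $\P(\bar L_1\le K)>0$ and that the centered variables
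$$
A_i^*=\big(A_i-\E[A_1\mid\bar L_1\le K]\big)\1_{\bar L_i\le K}
$$
satisfy $\E\|A_1-A_1^*\|^2\le1$. Let $\mathcal H$ be generated by all the variables $\bar L_i\1_{\bar L_i>K}$. Put
$$L_i^*=\E[\bar L_i\mid\mathcal H]\ge1,\qquad\nu_n=\max\{k\ge0:L_1^*+\dots+L_k^*\le n\}.$$
The index $\nu_n$ is $\mathcal H$-measurable and tends to infinity.

The differences $\bar L_i-L_i^*$ are i.i.d., bounded and centered. Thus $\tau_{kb+1}=\sum_{i\le k}L_i^*+o(k)$ a.s. Let $0<\varepsilon<1$. Since $L_i^*\ge1$, for large $n$ this time exceeds $n$ when $k=\lceil(1+\varepsilon)\nu_n\rceil$, and it is below $n$ when $k=\lfloor(1-\varepsilon)\nu_n\rfloor$. Hence $l_n/(b\nu_n)\to1$ a.s. By Lemma~\ref{scale} and Kolmogorov's inequality,
$$
\frac{T_{l_n}}{\sqrt{l_n}}=\frac1{\sqrt{b\nu_n}}\Big(\sum_{i\le\nu_n}A_i^*+\sum_{i\le\nu_n}(A_i-A_i^*)+\sum_{i\le\nu_n}Y_{(i-1)b+1}\Big)+o_P(1).
$$

Given $\mathcal H$, the $A_i^*$ with $\bar L_i\le K$ are i.i.d.\ and centered, with a fixed law. Their number among $i\le\nu_n$ is $\mathcal H$-measurable and is a.s.\ equivalent to $\nu_n\P(\bar L_1\le K)$. So the first term converges in distribution to $\mathcal N(0,b^{-1}\Var A_1^*)$.

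Each of the two other sums has i.i.d.\ centered terms. By Kolmogorov's inequality, the probability that $a_n/C\le b\nu_n\le Ca_n$ and that one of these sums exceeds $\varepsilon\sqrt{b\nu_n}$ in norm is at most $C^2(1+\E\|Y_1\|^2)/(\varepsilon^2b)$. Since $b\nu_n\sim l_n$, the upper limit of $\P(b\nu_n\notin[a_n/C,Ca_n])$ tends to $0$ as $C\to\infty$, uniformly in $b$. Finally $b^{-1}\Var A_1^*\to\Gamma$ as $b\to\infty$. Let $n$, then $b$, then $C$ tend to infinity.
\end{proof}

\subsection{Lemmas on sums over intervals}

We use the following case of the Fuk--Nagaev inequality of \citet[Theorem 4 of the arXiv version]{el08}. Let $V_1,\dots,V_k$ be independent centered variables with fourth moments in a separable Banach space. Suppose that $\sum_i\E\varphi(V_i)^2\le1$ for every linear form $\varphi$ of norm at most one. Then for $\eta,t>0$,
\begin{equation}\label{FN}
\P\Big(\Big\|\sum_iV_i\Big\|\ge2\E\Big\|\sum_iV_i\Big\|+t\Big)\le e^{-t^2/(2+\eta)}+C_\eta t^{-4}\sum_i\E\|V_i\|^4,
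\end{equation}
where $C_\eta$ depends only on $\eta$.

\begin{lemma}\label{lil}
Let $(y_j)_{j\in\mathbb Z}$ be i.i.d.\ centered vectors in $\R^r$ with identity covariance, and let $\varepsilon>0$. There are identically distributed integrable variables $Z_j\ge0$ such that, for every finite interval $I$,
$$
\|y(I)\|^2\le(2+\varepsilon)|I|\LL(|I|)+\sum_{j\in I}Z_j .
$$
\end{lemma}

\begin{proof}
Choose $\eta>0$ with $2(1+\eta)^2\le2+\varepsilon$. For $k\ge0$ and $b=2^k$, put
$$
\alpha_k=\sqrt b\,\E\big[\|y_0\|\1_{\|y_0\|>\sqrt b}\big],\qquad
\beta_k=b^{-1}\E\big[\|y_0\|^4\1_{\|y_0\|\le\sqrt b}\big].
$$
Summing geometric series under the expectation shows that $\sum_k(\alpha_k+\beta_k)\le6\E\|y_0\|^2$. Let $\bar y_i$ be $y_i\1_{\|y_i\|\le\sqrt b}$ minus its mean. Fix $j$, and let $\mathcal I$ be the family of intervals $I\ni j$ with $b\le|I|<2b$. They all lie in $J=\{i:|i-j|<2b\}$, which has fewer than $4b$ points.

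\textit{Large values.} Let
$$R_{j,k}=b^{-1}\sum_{i,i'\in J,\ i\ne i'}\|y_i\|\,\|y_{i'}\|\,\1_{\|y_i\|>\sqrt b}\,\1_{\|y_{i'}\|>\sqrt b}.$$
Then $\E R_{j,k}\le16\alpha_k^2$. Expanding the square gives, for $I\in\mathcal I$,
\begin{equation}\label{large}
\|y(I)-\bar y(I)\|^2\le2\sum_{i\in I}\|y_i\|^2+|I|(2R_{j,k}+4\alpha_k^2).
\end{equation}

\textit{Truncated values.} Let $\Delta=\max_{I\in\mathcal I}\|\bar y(I)\|/\sqrt{|I|}$. This is the norm of $\sum_{i\in J}V_i$ in the space $(\R^r)^{\mathcal I}$, equipped with the maximum of the Euclidean norms, where $V_i=(\bar y_i\1_{i\in I}/\sqrt{|I|})_{I\in\mathcal I}$. An extreme point of the dual unit ball selects one interval and one unit vector $u$, and $\Var(u'\bar y_i)\le1$. By convexity, the variance condition of \eqref{FN} holds. Doob's inequality gives $\E\Delta\le8\sqrt r$, and $\sum_i\E\|V_i\|^4\le64\beta_k$. So $\Delta_0=(\Delta-16\sqrt r)_+$ satisfies
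$$\P(\Delta_0^2>x)\le e^{-x/(2+\eta)}+64C_\eta\beta_kx^{-2}.$$
Let $Q_{j,k}=(\Delta_0^2-(2+2\eta)\LL(b))_+$. Integrating the tail bound gives
$$
\E Q_{j,k}\le(2+\eta)\exp\Big(-\frac{2+2\eta}{2+\eta}\LL(2^k)\Big)+32C_\eta\beta_k .
$$
This is summable in $k$, because $\exp\LL(2^k)\ge k\log2$.

\textit{Conclusion.} For $I\in\mathcal I$ we have $\|y(I)\|\le\sqrt{|I|}\Delta_0+16\sqrt{r|I|}+\|y(I)-\bar y(I)\|$. Use \eqref{large} and
\begin{equation}\label{young}
(x+z)^2\le(1+\eta)x^2+(1+1/\eta)z^2.
\end{equation}
With a constant $C$ depending only on $\eta$ and $r$, we obtain
$$
\|y(I)\|^2\le(2+\varepsilon)|I|\LL(|I|)+C\sum_{i\in I}(1+\|y_i\|^2)+C|I|(Q_{j,k}+R_{j,k}+\alpha_k^2).
$$
For a given $I$, this holds for every $j\in I$, with $k=\lfloor\log_2|I|\rfloor$. Averaging over $j\in I$ proves the lemma with
$Z_j=C\big(1+\|y_j\|^2+\sum_{k\ge0}(Q_{j,k}+R_{j,k}+\alpha_k^2)\big)$.
\end{proof}

\begin{lemma}\label{lower}
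Let $(y_j)$ be real, i.i.d., centered and of variance one, and let $0<\varepsilon<1$. As $K\to\infty$,
$$\P\big(y([1,k])^2\ge(2-\varepsilon)k\LL(k)\text{ for some }k\in[K,K^2]\big)\to1.$$
\end{lemma}

\begin{proof}
By \citet{st64}, on a suitable space there is a Brownian motion $W$ with $y([1,k])-W(k)=o(\sqrt{k\LL(k)})$ a.s. It is therefore enough to treat $W$, for every $\varepsilon$. Fix $0<\beta<1$ and an integer $A\ge2$. The events
$$W(A^{i+1})-W(A^i)\ge\sqrt{2\beta(A^{i+1}-A^i)\log i}$$
are independent and have probabilities $i^{-\beta+o(1)}$. The sum of these probabilities over the $i$ with $A^{i+1}\in[K,K^2]$ tends to infinity. So one of these events occurs with probability tending to one. By the law of the iterated logarithm, $|W(A^i)|\le2\sqrt{A^i\log i}$ for all large $i$. At the corresponding $k=A^{i+1}$ we then have
$$W(k)\ge\big(\sqrt{2\beta(1-1/A)}-2/\sqrt A\big)\sqrt{k\log i},$$
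and $\log i\sim\LL(k)$. Take $\beta$ close to $1$ and $A$ large.
\end{proof}

\subsection{Lemmas for the approximate blocks}

Set $\widehat Y_j=f(\widehat B_j)$, $\widehat G=\sum_j\widehat Y_j$ and $\widehat V=\sum_j\widehat Y_j\widehat Y_j'$. Call a cutting \textit{fine} if $\max_{0\le j\le\hat l+1}k_j=o_P(a_n)$. A cutting with $o_P(a_n)$ errors is fine. So is the cutting of Algorithm~\ref{algo2}, since $s_{i+1}/s_i\to1$.

Each $\widehat B_j$ consists of the true blocks with indices in an interval $I_j\subset[1,l_n]$, possibly empty, and of at most two \textit{fragments}. A fragment is a part, delimited by visits, of a single true block $B_i$ with $0\le i\le l_n+1$. The $I_j$ are disjoint and $|I_j|\le k_j+1$. For disjoint fragments of $B_i$, the norms of the sums of $f$ add up to at most $H_i$.

\begin{lemma}\label{fine}
Let the cutting be fine.

(i) For $h\in L^1(\mu)$, $\sum_jh(\widehat B_j)=N_n\mu(h)+o_P(a_n)$ and $\max_j|h(\widehat B_j)|=o_P(a_n)$.

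(ii) Under \textbf{A1}, $\widehat G=T_{l_n}+o_P(\sqrt{a_n})$ and $\max_j\|\widehat Y_j\|=o_P(\sqrt{a_n})$.
\end{lemma}

\begin{proof}
The union of the $\widehat B_j$ consists of at most two fragments and of $B_1,\dots,B_{l_n}$, with at most $k_0$ blocks removed on the left and $k_{\hat l+1}$ on the right. By the strong law,
$$\max_{I\subset[1,l_n+1]}\Big|\sum_{i\in I}h(B_i)-|I|\kappa\mu(h)\Big|=o(l_n)\quad\text{a.s.},$$
where $I$ ranges over intervals. The same holds for $|h|$, which controls the fragments. This gives (i). For (ii), Lemma~\ref{scale}(ii) controls the sums over the $I_j$ and over the removed blocks. Lemma~\ref{scale}(iii), applied to a single index, gives $\max_{i\le l_n+1}H_i^2=o_P(a_n)$, which controls the fragments.
\end{proof}

\begin{lemma}\label{var1}
Assume \textbf{A1}, $q=1$, $\Gamma=\Id$ and $\#(\cC_n\triangle\cR_n)=o_P(a_n)$. Let $E_n$ be the sum of $\widehat Y_j\widehat Y_j'$ over the $\widehat B_j$ that are not among $B_1,\dots,B_{l_n}$. Then for every $\varepsilon>0$,
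$$
\widehat V=l_n\Id+E_n+o_P(a_n),\qquad\tr E_n\le(2+\varepsilon)\cost(\cC_n)+o_P(a_n).
$$
\end{lemma}

\begin{proof}
Let $\cJ$ consist of $l_n+1$ and of the $i\in[1,l_n]$ for which $B_i$ is not a block of the cutting. Such a $B_i$ has a missed endpoint or contains a false cut, so $\#\cJ=o_P(a_n)$. The strong law and Lemma~\ref{scale}(iii) give the first assertion.

For a block that contributes to $E_n$, write $\widehat Y_j=Y(I_j)+F_j$, where $F_j$ comes from the fragments. The sums over $j$ below are restricted to these blocks. We have $I_j\subset\cJ$, and by Lemma~\ref{scale}(iii),
$$\sum_j\|F_j\|^2\le2H_0^2+2\sum_{i\in\cJ}H_i^2=o_P(a_n).$$
The derivative of $x\LL(x)$ is at most $2\LL(x)$. Hence for integers $k\ge1$,
\begin{equation}\label{incr}
k\LL(k)-(k-1)\LL(k-1)\le2\LL(k)\le4k .
\end{equation}
It follows that $\sum_j|I_j|\LL(|I_j|)\le\cost(\cC_n)+4\#\cJ$. Extend $(Y_j)_{j\ge1}$ to a two-sided i.i.d.\ sequence. Lemmas~\ref{lil} and~\ref{scale}(iii) yield
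$$
\sum_j\|Y(I_j)\|^2\le(2+\tfrac\varepsilon2)\big(\cost(\cC_n)+4\#\cJ\big)+\sum_{i\in\cJ}Z_i=(2+\tfrac\varepsilon2)\cost(\cC_n)+o_P(a_n).
$$
We conclude with \eqref{young}, for $\eta$ small enough.
\end{proof}

\begin{lemma}\label{var2}
Under \textbf{A1}, for any $q$, the cutting of Algorithm~\ref{algo2} satisfies $\widehat V=l_n\Gamma+o_P(a_n)$.
\end{lemma}

\begin{proof}
We use Gordin's martingale approximation. Put $g_j=\E[Y_{j+1}\mid\cF_j]$ for $j\geq0$, and $d_j=Y_j+g_j-g_{j-1}$ for $j\geq1$. By Lemma~\ref{blocks}, $(d_j)$ is a stationary, 1-dependent, square integrable sequence of martingale differences for $(\cF_j)$. Comparing the variances of long sums shows that $\E[d_1d_1']=\Gamma$.

Let $J_i$ be the index of the true block that contains the $s_i$-th visit. It is a stopping time for $(\cF_j)$. Put $\widetilde Y_i=\sum_{J_i<j\le J_{i+1}}d_j$. If $J_i=J_{i+1}$, then $\widetilde Y_i=0$ and $\widehat B_i$ is a fragment. Otherwise,
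$$\|\widehat Y_i-\widetilde Y_i\|\le H_{J_i}+\|g_{J_i}\|+H_{J_{i+1}}+\|g_{J_{i+1}}\|,$$
and each index occurs in at most two such bounds. The set $\cJ=\{J_1,\dots,J_{\hat l+1}\}\subset[0,l_n+1]$ has $o(N_n)$ elements, because $s_i/i\to\infty$. By Lemma~\ref{scale}(iii),
\begin{equation}\label{approxmart}
\sum_{i\le\hat l}\|\widehat Y_i-\widetilde Y_i\|^2\le9\sum_{j\in\cJ}(H_j^2+\|g_j\|^2)=o_P(a_n).
\end{equation}

For $J_i<j\le J_{i+1}$ let $R_j=\sum_{J_i<j'<j}d_{j'}$, and let $R_j=0$ for $j\le J_1$. Then $R_j$ is $\cF_{j-1}$-measurable, and
$$
\sum_{i\le\hat l}\widetilde Y_i\widetilde Y_i'=\sum_{J_1<j\le J_{\hat l+1}}\big(d_jd_j'+d_jR_j'+R_jd_j'\big).
$$
Since $J_{\hat l+1}=l_n+o_P(a_n)$, the terms $d_jd_j'$ add up to $l_n\Gamma+o_P(a_n)$.

Fix $C$ and $\varepsilon>0$. The blocks of index at most $Ca_n$ contain $O_P(a_n)$ visits, and each of them contains at least one. As $s_{i+1}/s_i\to1$, the $R_j$ with $j\le Ca_n$ are sums over intervals of length uniformly $o_P(a_n)$. By Lemma~\ref{scale}(ii), with probability tending to one they all coincide with $R_j^*=R_j\1_{\|R_j\|\le\varepsilon\sqrt{a_n}}$. In the Frobenius norm, Doob's inequality gives
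$$
\E\max_{k\le Ca_n}\Big\|\sum_{j\le k}d_j(R_j^*)'\Big\|^2\le4C\varepsilon^2a_n^2\,\E\|d_1\|^2 .
$$
Since $\varepsilon$ is arbitrary, the cross terms add up to $o_P(a_n)$. We conclude by \eqref{approxmart} and the Cauchy--Schwarz inequality.
\end{proof}

The last lemma is a deterministic form of the expansion of \citet{ow90}.

\begin{lemma}\label{el}
For $y_1,\dots,y_k\in\R^r$, let $G=\sum y_j$, $V=\sum y_jy_j'$ and $R=\sup_\lambda\sum\log(1+\lambda'y_j)$.

(i) If $G\ne0$, then $R\ge\|G\|/(2\sqrt{\tr V})-1/4$.

(ii) Let $V$ be invertible, $t=\|V^{-1/2}G\|$ and $e=(t+1)^3\max_j\|V^{-1/2}y_j\|$. If $e\le1/8$, then $|2R-t^2|\le2e$.
\end{lemma}

\begin{proof}
For (i), take $\lambda=G/(2\|G\|\sqrt{\tr V})$ and use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. For (ii), we may assume that $V=\Id$. For $|x|\le1/2$ we have $|\log(1+x)-x+x^2/2|\le|x|^3$. So on the ball $\|\lambda\|\le t+1$, the objective is within $e$ of $t^2/2-\|\lambda-G\|^2/2$. It is therefore larger at $G$ than anywhere on the boundary. By concavity, its supremum is attained in the ball.
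\end{proof}

\subsection{Proof of Proposition~\ref{plugin}}

Given $X$, the mean number of false cuts is $\sum_{i<n}(\hat\rho_i-\rho_i)_+$. A time $i<n$ is a missed regeneration with conditional probability $(\rho_i-\hat\rho_i)_+$.

Given $X$ and $\cR_n$, the regeneration times $i<n$ are missed independently, each with probability $(1-\hat\rho_i/\rho_i)_+\le1-1/\Lambda_n$. For a missed $i<n$, let $K_i$ be the number of consecutive regeneration times in $[i,n)$ that are missed, starting with $i$. Given $X$, $\cR_n$ and the event that $i$ is missed, $K_i$ has mean at most $\Lambda_n\wedge N_n$. Since $\LL$ is concave, $\LL(K_i)$ has conditional mean at most $\LL(\Lambda_n\wedge N_n)$.

By \eqref{incr}, $\sum_jk_j\LL(k_j)\le2\sum_{i<n\text{ missed}}\LL(K_i)+2\LL(N_n)$, where the last term accounts for time $n$. Hence
$$
\E[\cost(\cC_n)\mid X]\le2N_ne_n\LL(\Lambda_n\wedge N_n)+2\LL(N_n)=o_P(N_n).
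$$
The conditional Markov inequality gives \textbf{A3}.\qed

\subsection{Proof of Theorem~\ref{main}}

Multiplying $m$ by an invertible matrix changes neither $\hat r_n$ nor $D'\Sigma^{-1}D$. We may thus assume that $\Gamma=\Id$. Under \textbf{A3} there are $o_P(a_n)$ errors, since $\LL\ge1$. For both kinds of cutting, Lemmas~\ref{clt} and~\ref{fine}--\ref{var2} give
\begin{equation}\label{three}
\Delta_n:=\frac{\widehat G}{\sqrt{N_n}}\law\mathcal N(0,\Sigma),\qquad
\frac{\widehat V}{N_n}=\Sigma+o_P(1),\qquad
\max_j\frac{\|\widehat Y_j\|}{\sqrt{N_n}}=o_P(1).
\end{equation}
By Lemma~\ref{el}(ii), $2\hat r_n(\theta_0)=\Delta_n'\Sigma^{-1}\Delta_n+o_P(1)$. This proves (a).

Now assume \textbf{A2}, and let $\widehat G(\theta)=\sum_jM(\widehat B_j,\theta)$. By dominated convergence and compactness, $\Theta$ is covered by finitely many balls on each of which the oscillation of $m(x,\cdot)$ has arbitrarily small $\mu$-integral. Lemma~\ref{fine}(i) then shows that $\widehat G(\theta)/N_n$ converges uniformly, in probability, to the continuous function $\mu(m(\cdot,\theta))$. Next let
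$$
\psi_\eta(x)=\sup_{0<\|\theta-\theta_0\|\le\eta}\frac{\|m(x,\theta)-m(x,\theta_0)-\partial_\theta m(x,\theta_0)(\theta-\theta_0)\|}{\|\theta-\theta_0\|}\le2\Psi(x).
$$
Then $\mu(\psi_\eta)\to0$ as $\eta\to0$. By Lemma~\ref{fine}(i), uniformly in $\|\theta-\theta_0\|\le\eta$,
\begin{equation}\label{linear}
\|\widehat G(\theta)-\widehat G-N_nD(\theta-\theta_0)\|\le N_n\|\theta-\theta_0\|\big(\mu(\psi_\eta)+o_P(1)\big).
\end{equation}
Use \eqref{linear} and the rank of $D$ near $\theta_0$, and use identification elsewhere. We obtain a constant $c>0$ such that, with probability tending to one,
\begin{equation}\label{growth}
\|\widehat G(\theta)-\widehat G\|\ge cN_n\|\theta-\theta_0\|\quad\text{for all }\theta\in\Theta.
\end{equation}

Write $\theta=\theta_0+u/\sqrt{N_n}$. By Lemma~\ref{fine}(i) again, uniformly over $\Theta$,
\begin{equation}\label{squares}
\sum_j\|M(\widehat B_j,\theta)-\widehat Y_j\|^2\le\frac{\|u\|^2}{N_n}\max_j\Psi(\widehat B_j)\sum_j\Psi(\widehat B_j)=\|u\|^2o_P(N_n).
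\end{equation}
Combining \eqref{three}, \eqref{growth} and \eqref{squares} with Lemma~\ref{el}(i) gives, with probability tending to one and uniformly in $c\|u\|>\|\Delta_n\|$,
$$
\hat r_n(\theta)\ge\frac{c\|u\|-\|\Delta_n\|}{O_P(1)+\|u\|\,o_P(1)}-\frac14 .
$$
Since $\hat r_n(\theta_0)=O_P(1)$, all the $\theta$ with $\hat r_n(\theta)\le\hat r_n(\theta_0)$ have $\|u\|=O_P(1)$, uniformly. This applies to $\hat\theta_n$ and to the minimizer under the constraint $\gamma=\gamma_0$.

On bounded sets of $u$, relations \eqref{three}, \eqref{linear}, \eqref{squares} and Lemma~\ref{el}(ii) give, uniformly,
$$
2\hat r_n(\theta_0+u/\sqrt{N_n})=\|\Sigma^{-1/2}(\Delta_n+Du)\|^2+o_P(1).
$$
The quadratic function on the right has a fixed positive definite Hessian. Therefore
$$\sqrt{N_n}(\hat\theta_n-\theta_0)=-(D'\Sigma^{-1}D)^{-1}D'\Sigma^{-1}\Delta_n+o_P(1),$$
which is (b). Let $P$ be the orthogonal projection onto the span of the columns of $\Sigma^{-1/2}D$, and $P_\beta$ the projection onto the span of its last $p-p_1$ columns. Put $z_n=\Sigma^{-1/2}\Delta_n$. Up to $o_P(1)$, the three statistics of (c) and (d) are $\|Pz_n\|^2$, $\|(\Id-P)z_n\|^2$ and $\|(P-P_\beta)z_n\|^2$. These projections have ranks $p$, $r-p$ and $p_1$, and $z_n$ is asymptotically standard Gaussian.\qed

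\subsection{Proof of Theorem~\ref{breakdown}}

Again take $\Gamma=\Id$. Let $z_n=T_{l_n}/\sqrt{l_n}$, which is asymptotically standard Gaussian. For a cutting with $o_P(a_n)$ errors, Lemmas~\ref{fine}, \ref{var1} and~\ref{el}(ii) give
\begin{equation}\label{deflate}
2\hat r_n(\theta_0)=z_n'(\Id+E_n/l_n)^{-1}z_n+o_P(1).
\end{equation}
As $E_n$ is positive semidefinite, this is at most $\|z_n\|^2+o_P(1)$. Part (a) follows.

The family $\mathfrak C_n(c)$ is finite, so its maximizing and minimizing elements can be chosen measurably. They are cuttings with $o_P(a_n)$ errors. Since $\cR_n\in\mathfrak C_n(c)$, the maximum is $\|z_n\|^2+o_P(1)$. Each $k_j$ is at most $l_n+2$, so every cutting in $\mathfrak C_n(c)$ has cost at most $(c+o_P(1))l_n$. For any such cutting, Lemma~\ref{var1} gives
\begin{equation}\label{trace}
\tr E_n/l_n\le2c+o_P(1).
\end{equation}
By \eqref{deflate}, the minimum is at least $\|z_n\|^2/(1+2c)+o_P(1)$.

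For the reverse inequality we use a covering argument, in the spirit of \citet{ta72} and \citet{ll15}. Fix a unit vector $u$ and $0<\varepsilon<1$. Let $K_n=\lceil a_n^{1/4}\rceil$ and $b_n=c\,l_n/\LL(l_n)$. Call $j\geq1$ \textit{good} if some interval $I$ that starts at $j$ satisfies
$$K_n\le|I|\le K_n^2,\qquad(u'Y(I))^2\ge(2-\varepsilon)|I|\LL(|I|).$$
By Lemma~\ref{lower}, Lemma~\ref{scale}(i) and Markov's inequality, only $o_P(a_n)$ indices in $[1,l_n]$ fail to be good.

Scan the indices from left to right. At a good index, select such an interval and move to the first index after it. At any other index, move one step. Stop when the next selection would bring the total selected length above $b_n$. Since $b_n+K_n^2=o_P(a_n)$, with probability tending to one the scan stops before $l_n/2$. The selected length then lies in $[b_n-K_n^2,b_n]$.

For each selected $I$, merge the blocks $B_j$, $j\in I$, by deleting $|I|-1$ times from $\cR_n$. The resulting cutting belongs to $\mathfrak C_n(c)$. Since $K_n^2=o_P(b_n)$ and $\LL(K_n)/\LL(l_n)\to1$ in probability,
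$$
u'E_nu\ge(2-\varepsilon)\LL(K_n)(b_n-K_n^2)=\big((2-\varepsilon)c+o_P(1)\big)l_n.
$$
By \eqref{trace}, the compression of $E_n/l_n$ to $u^\perp$ then has trace at most $\varepsilon c+o_P(1)$. Since $E_n$ is positive semidefinite, the off-diagonal block has norm at most $c\sqrt{2\varepsilon}+o_P(1)$. So in operator norm, $\|E_n/l_n-2c\,uu'\|\le3c\sqrt\varepsilon+o_P(1)$. For this cutting, \eqref{deflate} gives
$$
2\hat r_n(\theta_0)\le\|z_n\|^2-\frac{2c}{1+2c}(u'z_n)^2+3c\sqrt\varepsilon\,\|z_n\|^2+o_P(1).
$$
Choose a finite set of unit vectors such that every $z\in\R^r$ satisfies $(u'z)^2\ge(1-\varepsilon)\|z\|^2$ for one of them. Applying the construction to each, we see that the minimum is at most
$$\big((1+2c)^{-1}+\varepsilon+3c\sqrt\varepsilon\big)\|z_n\|^2+o_P(1).$$
Letting $\varepsilon\to0$ proves (b).\qed

\subsection{Proof of Theorem~\ref{necessity}}

Lemmas~\ref{blocks}(i)--(ii), \ref{scale}(i) and~\ref{fine}(i), and inequality \eqref{linear}, do not use \textbf{A1}. In particular $\widehat G/N_n\to0$ in probability. Fix a small $\eta>0$. With probability tending to one, the continuous map $\theta\mapsto\theta-D^{-1}\widehat G(\theta)/N_n$ sends the closed ball of center $\theta_0$ and radius $\eta$ into itself. By Brouwer's theorem, $\widehat G(\cdot)$ then has a zero. Now $\hat r_n(\theta)\ge0$, with equality exactly when $\widehat G(\theta)=0$. So $\widehat G(\hat\theta_n)=0$ with probability tending to one, and on this event
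$$\|\widehat G\|\le\|\hat\theta_n-\theta_0\|\sum_j\Psi(\widehat B_j)=O_P(\sqrt{a_n}).$$
For $n\ge\tau_1$, the difference $\widehat G-T_{l_n}$ does not depend on $n$. Hence $T_{l_n}=O_P(\sqrt{a_n})$.

We deduce that $\E\|Y_1\|^2<\infty$ by an argument of Ottaviani's type. Let $l^0_k=\max\{j\ge0:L_1+\dots+L_j\le k\}$, so that $l_n=l^0_{n-\tau_1}$ for $n\ge\tau_1$. Condition on a value of $\tau_1$ that has positive probability; this does not affect the law of the blocks. Since $a_n$ is nondecreasing and $a_n/n$ is nonincreasing, we find a constant $K$ such that
$$\P\big(\|T_{l^0_k}\|>K\sqrt{a_n}\big)\le1/8\qquad\text{for all }n\geq1\text{ and }0\le k\le n.$$
Let $\zeta$ be the first $j$ with $\|T_j\|>2K\sqrt{a_n}$. On $\{\zeta\le l_n^0\}$, given the first $\zeta$ blocks, $T_{l_n^0}-T_\zeta$ has the law of $T_{l_k^0}$ for some $k\le n$. Thus $\frac78\P(\zeta\le l_n^0)\le\frac18$. By Lemma~\ref{scale}(i), for some $\varepsilon>0$ and all large $n$,
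$$\P\big(\|T_{\lfloor\varepsilon a_n\rfloor}\|\le2K\sqrt{a_n}\big)\ge1/2 .$$
By \citet{es68}, a sum of $k$ i.i.d.\ real variables with infinite second moment falls in an interval of length one with probability $o(k^{-1/2})$, uniformly in the interval. Each coordinate of $Y_1$ must therefore be square integrable.

It remains to pass from blocks to excursions. Let $P_k$ be the sum of $f$ from time $\tau_1+1$ to the $k$-th visit after $\tau_1$, and let $\kappa_1$ be the number of visits in $B_1$. Given the past, the attempt at this visit succeeds with probability $\delta$. Hence
$$\E\|Y_1\|^2=\sum_k\E[\|P_k\|^2\1_{\kappa_1=k}]=\delta\,\E\sum_{k\le\kappa_1}\|P_k\|^2.$$
The excursion sums of $B_1$ are the differences $P_k-P_{k-1}$, with $P_0=0$. So the sum of their squared norms has finite mean. The excursions that follow a visit of $B_1$ lie in $B_1$ or $B_2$, and the sum of their squared norms also has finite mean. By the Markov property this mean is $\E[w(B_1)]$, with $w$ as in \eqref{defw}. By Lemma~\ref{blocks}(ii) and monotone convergence, it equals $\kappa\mu(w)$. Thus $\mu(w)<\infty$, which is \textbf{A1}.\qed

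\end{document}
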